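# PRIOR-FREE STOPPING RULES FOR MULTISTART GLOBAL OPTIMIZATION METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bayesian stopping rules for Multistart balance reliability against effort optimally under one prior distribution. We determine what can be achieved without a prior, in the multinomial model in which a rule sees only which local searches end in the same minimum. Let a search cost 1, and let the unobserved regions of attraction cost $c\ge1$ times their relative volume. For every function with $k$ local minima, an explicit rule comes within $\sqrt{2c\log\min(k,c)}+O(\sqrt c)$ of the expected loss of stopping at the best moment in hindsight. The rule does not use $k$, and no rule improves on this worst-case bound by more than $O(\sqrt c)$. For large $\min(k,c)$, rules that count only searches and different minima have worst-case regret at least of order $\sqrt c\,\min(k,c)^{1/6}$. We also find the asymptotic order of the minimax regret for the other three loss structures of Boender and Rinnooy Kan.

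## 1. Introduction.

Multistart performs local searches from independent random starting points and reports the best local minimum found. Its user has to decide when further searches are no longer worth their cost, without knowing the number of local minima or the sizes of their regions of attraction.

Building on [Zieliński 1981], this was formulated as a sequential decision problem in [Boender & Rinnooy Kan 1987]. That paper introduces four loss structures and derives Bayesian stopping rules for them under a uniform prior. A prior on the function values is used in [Betrò & Schoen 1987]. Optimality of this kind is an average over the prior, and gives no guarantee for the function at hand. We ask how closely one rule can approach, on every function, the trade-off available to a user who knows the sizes of all regions of attraction. The difference in expected loss is called the regret.

Our main result answers this question, up to a term of order $\sqrt c$, when the termination loss is $c$ times the unobserved volume. Let $h_1$ and $h_2$ be the numbers of minima found exactly once and exactly twice in $n$ searches. The rule is to stop at the first $n\ge1$ for which

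$$(1)\qquad n-\frac{2c\,h_2}{n}\ \ge\ 2\sqrt{c\,\log\Big(e+\frac{\sqrt c\,h_1}{n}\Big)} .$$

On a function with $k$ minima its regret is at most $\sqrt{2c\log\min(k,c)}+O(\sqrt c)$. In the multinomial model this is best possible, including the leading constant, even for rules that are told $k$. The multiplicities of the minima, which drop out of the Bayesian rules under the uniform prior, are indispensable for this result.

The closest earlier work is on species sampling. Estimation of unobserved probability from the counts $h_j$ goes back to [Good 1953], and was applied to restarts in [Dick et al. 2014]. For a reward per discovered species, [Rasmussen & Starr 1979] give the optimal rule for known probabilities and propose an adaptive version of it. The analogous stopping problem for feature sampling is posed in [Ayed et al. 2019]. In [Noorani et al. 2025], $2h_2/n^2$ estimates the rate at which unobserved probability decreases, and sampling stops when this estimate is small. The left side of (1) uses the same estimate. Adding a confidence margin to such an estimate is the principle behind the allocation rule of [Bubeck et al. 2013]. Stopping rules with an error guarantee, but without a sampling cost, appear in [Colombi et al. 2026]. For estimation at a fixed sample size, [Yi & You 2026] find the minimax risk and show that the number of different species can be an inadequate summary. To our knowledge, the minimax regret was not known, even in order of magnitude, for any of the four loss structures.

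Section 2 describes the model and three maximal inequalities. Section 3 contains the stopping rules and the matching lower bounds. Section 4 treats the probability of missing the global minimum. For a natural family of models it determines exactly when regret $o(c)$ is attainable. Section 5 discusses the assumptions. The longer proofs are in the appendices.

## 2. Statistical analysis of Multistart.

Let the objective function have finitely many local minima, whose regions of attraction have relative volumes $\theta_1,\dots,\theta_k>0$ with sum 1. We call $\theta$ a *landscape*. The outcomes $X_1,X_2,\dots$ of the searches are independent, with $P(X_n=i)=\theta_i$. After $n$ searches, $W_n$ is the number of different minima observed, $\Omega_n$ is the total volume of their regions, and $h_j$ is the number of minima observed exactly $j$ times.

A *stopping rule* $\tau\ge0$ may use the pattern of coincidences among the outcomes so far, and independent randomization. An *informed rule* may also use $\theta$ and the labels $X_n$. Rules with $E\tau=\infty$ have infinite loss and can be ignored. Throughout, $C$ and $\varepsilon$ denote positive absolute constants whose values may change from line to line.

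For the analysis only, we use the familiar device of performing the searches at the jumps of an independent Poisson process $N(x)$ [Karlin 1967]. Its rate $r\ge1$ will be chosen later. The numbers $N_i(x)$ of visits to the minima are then independent Poisson processes with rates $\lambda_i=r\theta_i$. Let $T_i$ be the first jump of $N_i$, and put

$$(2)\qquad y(x)=\frac{N(x)}{r},\qquad m_j(x)=\sum_i\lambda_i^je^{-x\lambda_i}.$$

Writing $h_j(x)$ for the counts at time $x$, we have

$$(3)\qquad m_j'=-m_{j+1},\qquad m_{j+1}^2\le m_jm_{j+2},\qquad \operatorname{Var}h_j(x)\le Eh_j(x)=\frac{x^jm_j(x)}{j!}.$$

A rule $\tau$ stops at the time $\sigma$ of the $\tau$-th jump, and $E\sigma=E\tau/r$.

**Lemma 1.** *For $0<\eta\le1$ and $a\ge0$,*
$$P\big(y(x)\ge(1+\eta)x+a\text{ for some }x\big)\le e^{-\eta ra}.$$

*Proof.* Apply Doob's inequality to the martingale $\exp(\eta N(x)-(e^\eta-1)rx)$, using $e^\eta-1\le\eta(1+\eta)$. ∎

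**Lemma 2.** *Let $j\in\{1,2\}$, $0<v\le u$, $0<\mu\le m_j(u)$ and $g>0$. Then*
$$P\Big(\frac{j!\,h_j(x)}{x^j}\le\mu-g\text{ for some }x\in[v,u]\Big)\le\exp\Big(-\frac{v^jg^2}{2\,j!\,\mu}\Big).$$

*Proof.* Let $Y(x)\le h_j(x)$ count the $i$ with $N_i(x)=N_i(u)=j$. Given the set of $i$ with $N_i(u)=j$, their $j$-th jump times are independent with distribution function $(x/u)^j$. Hence $Y(x)/x^j$ is a martingale as $x$ decreases from $u$ to $v$. By Doob's inequality, for $t>0$ the probability is at most
$$e^{t(\mu-g)v^j/j!}\,Ee^{-tY(v)}.$$
Now $Y(v)$ is a sum of independent indicators with mean $v^jm_j(u)/j!$, so that $Ee^{-tY(v)}\le\exp(-(t-t^2/2)\mu v^j/j!)$. Take $t=g/\mu$. ∎

**Lemma 3.** *Let $0\le v\le u\le\infty$ and $Z(x)=\sum_ia_i1\{x<T_i\le u\}$. Then*
$$E\sup_{v\le x\le u}|Z(x)-EZ(x)|^2\le16\sum_ia_i^2P(v<T_i\le u).$$

*Proof.* By symmetrization [van der Vaart & Wellner 1996, Lemma 2.3.1], the left side is at most $4E\sup_x|\sum_i\pm a_i1\{x<T_i\le u\}|^2$, with independent random signs. Given the $T_i$, these are partial sums of independent centred variables. Doob's $L^2$ inequality gives the other factor 4. ∎

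We also use the inequalities of Chernoff, Bernstein and Pinsker [Boucheron et al. 2013].

## 3. Stopping rules.

For $c\ge1$, the loss structures of [Boender & Rinnooy Kan 1987] are

$$(4)\qquad\begin{aligned}L_1(n)&=n+c\,1\{W_n<k\},&\qquad L_2(n)&=n+c\,(k-W_n),\\ L_3(n)&=n+c\,(k-W_n)/k,&\qquad L_4(n)&=n+c\,(1-\Omega_n).\end{aligned}$$

Let $V_j(\theta)$ be the infimum of the expected loss $L_j$ over informed rules. The *regret* of $\tau$ at $\theta$ is $EL_j(\tau)-V_j(\theta)$. The *minimax regret* $R_j(c,k)$ is the infimum, over stopping rules, of the supremum of the regret over landscapes with at most $k$ minima. We write $k=\infty$ if no bound is imposed.

We start with $L_4$, where we can compete with a stronger opponent. The quantity
$$H=H(\theta)=E\min_{n\ge0}L_4(n)\ \le\ V_4(\theta)$$
is the expected loss of a user who knows the landscape and all future outcomes.

**Theorem 1.** *Let $\tau_4$ be the rule (1). For every $c\ge1$ and every landscape with $k$ minima,*

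$$(5)\qquad EL_4(\tau_4)\le H+2\sqrt{c\log(1+H/\sqrt c)}+C\sqrt c,$$

$$(6)\qquad EL_4(\tau_4)\le H+\sqrt{2c\log\min(k,c)}+C\sqrt c.$$

The proof is in Appendix A. The form of the rule can be explained as follows. The left side of (1) estimates $n$ times the expected change in loss caused by one more search. Near the break-even point its standard deviation is of order $\sqrt c$, and is close to $\sqrt{2c}$ if $n$ is much smaller than $c$. A margin $b\sqrt c$ therefore wastes at most about $b\sqrt c$ by stopping late, and allows an early stop with probability roughly $e^{-b^2/4}$. An early stop forfeits at most the termination loss, which is estimated by $ch_1/n$. The margin in (1) makes the expected forfeit of order $\sqrt c$.

**Corollary 1.1.** *Take any proper prior on landscapes, and let $\mathcal B$ be the smallest Bayes risk under $L_4$. The Bayes risk of $\tau_4$ is at most*
$$\mathcal B+2\sqrt{c\log(1+\mathcal B/\sqrt c)}+C\sqrt c.$$

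This holds because the prior mean of $H$ is at most $\mathcal B$, and the right side of (5) is increasing and concave in $H$. Thus one rule has asymptotically the same risk as the optimal Bayesian rule, for all priors at once, as $\mathcal B/\sqrt c\to\infty$.

The next two theorems are proved in Appendix B.

**Theorem 2.** *For all $c\ge1$ and $1\le k\le\infty$,*
$$R_4(c,k)\ge\sqrt{2c\log\min(k,c)}-C\sqrt c.$$

**Corollary 2.1.** *Uniformly in $c\ge1$ and $1\le k\le\infty$,*

$$(7)\qquad R_4(c,k)=\sqrt{2c\log\min(k,c)}+O(\sqrt c),$$

*and $\tau_4$ attains (7) for all $k$ simultaneously.*

Appendix A also shows that $\min_nEL_4(n)\le H+C\sqrt c$. Hence (7) is unchanged if regret is measured against hindsight, or against the best fixed sample size for $\theta$.

**Theorem 3.** *Suppose that a rule uses only the sequence $W_1,W_2,\dots$ and independent randomization. If $\min(k,c)\ge C$, there is a landscape with at most $k$ minima on which its regret under $L_4$ is at least $\varepsilon\sqrt c\,\min(k,c)^{1/6}$.*

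This covers every rule that can be tabulated against the pair $(n,W_n)$, including those of [Boender & Rinnooy Kan 1987]. Without a bound on $k$, the worst-case regret of such a rule is at least of order $c^{2/3}$, against $\sqrt{2c\log c}$ for (1).

For $L_2$, only a one-step rule was obtained in [Boender & Rinnooy Kan 1987]. Here $n-ch_1$ takes over the role of the left side of (1). The following result is proved in Appendix C.

**Theorem 4.** *Let $c\ge1$, let $K$ be a positive integer, and let $\tau_2$ be the first $n$ with*

$$(8)\qquad n-c\,h_1\ge c\,K^{1/3}.$$

*On every landscape with at most $K$ minima, the regret of $\tau_2$ under $L_2$ is at most $CcK^{1/3}$. Conversely, $R_2(c,K)\ge\varepsilon cK^{1/3}$ if $c\ge4$ and $K\ge C$. In particular, $R_2(c,\infty)=\infty$ for $c\ge4$.*

Ignorance of the landscape thus costs as much as overlooking about $K^{1/3}$ minima.

## 4. The global minimum.

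The termination loss in $L_3$ is $c$ times the probability of missing the global minimum, if every local minimum is equally likely to be the global one. The same is true of $L_4$ if this likelihood is proportional to volume. More generally, let it be proportional to $\varphi(\theta_i)$, for a known function $\varphi$. The loss is then

$$(9)\qquad L_\varphi(n)=n+c\,\frac{\sum_{i\text{ unobserved}}\varphi(\theta_i)}{\sum_i\varphi(\theta_i)},$$

and $V_\varphi$ and $R_\varphi$ are defined as before. Stopping at once has regret at most $c$, so the first question is whether regret $o(c)$ is possible.

**Theorem 5.** *(i) Let $\varphi:(0,1]\to(0,\infty)$ be continuous and nondecreasing. If $\varphi(t)/t$ has a positive finite limit as $t\downarrow0$, then $R_\varphi(c,\infty)=o(c)$ as $c\to\infty$. Otherwise $\liminf_{c\to\infty}R_\varphi(c,\infty)/c>0$.*

*(ii) For $c\ge C$, both $R_1(c,2)$ and $R_3(c,2)$ are at least $\varepsilon c$.*

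The proof is in Appendix D. Within the family (9), a prior on the landscape is therefore dispensable exactly when small regions contain the global minimum with probability asymptotically proportional to their volume. Table 1 collects the results.

**Table 1.** Minimax regret over landscapes with at most $k$ minima.

| Loss | Minimax regret | Range |
|---|---|---|
| $L_1$, $L_3$ | of order $c$ | $k\ge2$, $c$ large |
| $L_2$ | of order $c\,k^{1/3}$ | $c\ge4$, $k$ large |
| $L_4$ | $\sqrt{2c\log\min(k,c)}+O(\sqrt c)$ | $c\ge1$, $k\ge1$ |

## 5. Concluding remarks.

First, the starting points need not be uniformly distributed. Any fixed distribution may be used, with $\theta_i$ the probability of the $i$-th region. The lower bounds concern the multinomial model. They do not exclude better methods that exploit known geometric structure or a model for the function values.

Secondly, Theorem 1 allows the minima to differ in importance. Let minimum $i$ have a fixed weight $g_i\in[0,1]$ that is revealed when it is found, such as the indicator that its value is below a target. Weight the unobserved volume and the counts $h_1,h_2$ by the $g_i$. Then (5) and (6) remain true. In Section 2 and Appendix A each sum over minima acquires the factor $g_i$, and all estimates persist because $g_i^2\le g_i$ and $1-e^{-tg_i}\ge g_i(1-e^{-t})$.

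Finally, the constants $C$ have not been optimized, and we report no computational experiments. For a function with only a few minima the two terms in (7) are of the same order, and a well chosen prior may still be worth having. Corollary 1.1 bounds what it can be worth.

## APPENDIX A

**Proof of Theorem 1.**

Take $r=\sqrt c$ and $M(x)=\sum_i\lambda_i1\{T_i>x\}$. The loss at time $x$ is $r(y(x)+M(x))$, and (1) reads

$$(10)\qquad y-\frac{2h_2}{y}\ge2\sqrt{\log(e+h_1/y)},\qquad y>0.$$

Since $h_1\le ry$ and $2h_2\le ry$, condition (10) holds whenever $y\ge4r$. Let $\sigma$ be the first time at which it holds. Put
$$\ell(x)=x+m_1(x),\qquad D=M-m_1,\qquad u_j=\inf\{x\ge0:m_2(x)\le2^j\}.$$
The function $\ell$ is convex with $\ell'=1-m_2$. Its minimum $\ell^*$ is attained at $x^*=u_0$, and $\ell^*\le\ell(0)\le r$. We have

$$(11)\qquad EL_4(\tau_4)/r=E\ell(\sigma)+ED(\sigma).$$

By Lemma 3, the variables $D_j=\sup_{x\ge u_j}|D(x)|$ satisfy

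$$(12)\qquad ED_j^2\le16\cdot2^j.$$

*Step 1. The value of hindsight.* We show that

$$(13)\qquad H/r\ge\ell^*-C.$$

For $0\le v\le u_1$ put $J(v)=M(u_1-v)-M(u_1)$, and let $G=\sup_v(v-J(v))\ge0$. Considering $x\ge u_1$ and $x<u_1$ separately, we find
$$x+M(x)\ge\ell^*-D_1-G\qquad\text{for all }x\ge0.$$

Let $j$ be an integer with $1\le j\le u_1$; then $m_2(u_1)=2$. We have
$$jJ(j)\ge\sum_i\min(j\lambda_i,1)\,1\{u_1-j<T_i\le u_1\}.$$
The terms on the right are independent and lie in $[0,1]$. Since $e^z-1\ge\max(z,z^2)$ for $z\ge0$, their sum has mean
$$\sum_i\min(j\lambda_i,1)\,e^{-u_1\lambda_i}(e^{j\lambda_i}-1)\ge j^2m_2(u_1)=2j^2 .$$
Chernoff's bound gives $P(J(j)<j)\le e^{-j^2/4}$. As $J$ is nondecreasing, $G\le1+\sum_jj\,1\{J(j)<j\}$. Hence $EG\le C$.

Let $S=\sup_{x\le r}|y(x)-x|$. Doob's inequality gives $ES^2\le4$. For $x\le r$ we have $y(x)\ge x-S$, and for $x>r$ we have $y(x)\ge r-S\ge\ell^*-S$. Thus $y+M\ge\ell^*-D_1-G-S$ everywhere, which proves (13).

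Since $(1-\theta_i)^n\le e^{-n\theta_i}$, we also obtain $EL_4(\lceil rx^*\rceil)\le r\ell^*+1\le H+Cr$, as stated after Corollary 2.1.

*Step 2. Stopping early.* Fix $u$ with $\delta=m_2(u)-1>0$, and put $m=m_1(u)$. We show that

$$(14)\qquad P(\sigma\le u)\le\frac{C}{(1+m)\,\delta^{3/2}} .$$

Let $\eta=\min(\delta,1)$ and $b=2\sqrt{\log(e+m/8)}$. Note that $m\le r$, $\delta\le r^2$ and $2\le b\le Cr^{1/4}$. Let $A$ be the event that
$$y(x)\le(1+\eta/12)x+1/(3b)\qquad\text{for all }x.$$
By Lemma 1, $P(A^c)\le\exp(-\eta r^{3/4}/C)$. This is at most $C\delta^{-3/2}r^{-9/8}$ if $\delta\le1$, and at most $Cr^{-4}$ if $\delta>1$. In both cases it is within the bound (14).

For $\beta\in\{2,b\}$, let $A_\beta$ be the event that $A$ holds and that, at some $x\le u$, we have $y>0$ and $y-2h_2/y\ge\beta$. Put $a=\beta-1/b\ge3/2$. At such an $x$ we have $y\ge\beta$, so that
$$x\ge v_0:=12a/13>1 .$$
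Moreover $y\le zx$, where $z=1+\eta/12+1/(3bx)\in[1,2]$. From $2h_2\le y(y-\beta)$ and $z^2\le1+3(z-1)$ we get

$$(15)\qquad\frac{2h_2(x)}{x^2}\le z^2-\frac\beta x\le(1+\delta)-\Big(\frac{3\delta}4+\frac ax\Big).$$

Let $v_i=v_0+i/a$ and $a'=a-1/v_0$. Then $a/2\le a'\le a$ and $a'^2\ge\beta^2-5$. For $x\in[v_i,v_{i+1}]$ we have $a/x\ge a'/v_i$. By Lemma 2, the probability that (15) holds at some $x\le u$ in this interval is at most
$$\exp\Big(-\frac{(a'+3\delta v_i/4)^2}{4(1+\delta)}\Big).$$
Since $a\le13v_i/12$,
$$\Big(a'+\frac{3\delta v_i}4\Big)^2-(1+\delta)a'^2=\delta a'\Big(\frac{3v_i}2-a'\Big)+\frac{9\delta^2v_i^2}{16}\ge\frac{\delta(1+\delta)\,av_i}{5}.$$
As $av_i\ge i+1$, summation over $i\ge0$ yields

$$(16)\qquad P(A_\beta)\le\frac{Ce^{-\beta^2/4}}{e^{\delta/20}-1}.$$

Let $F$ be the event that $h_1(x)/x<m/4$ for some $x\in[1,u]$. By Lemma 2, $P(F)\le e^{-m/4}$. On $A\cap\{\sigma\le u\}$ the event $A_2$ holds, $\sigma>1$ and $y(\sigma)\le2\sigma$. If in addition $F$ fails, then $h_1/y\ge m/8$ at time $\sigma$, so that $A_b$ holds. Therefore
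$$P(\sigma\le u)\le P(A^c)+P(A_b)+\sqrt{P(A_2)P(F)} .$$
Now (14) follows from (16) and $e^{-b^2/4}=1/(e+m/8)$.

We draw two conclusions. By (3), the function $\delta(u)=m_2(u)-1$ satisfies $-\delta'\ge(1+\delta)^2/m_1$. Changing variables, we find

$$(17)\qquad E[\ell(\sigma)-\ell^*;\,\sigma<x^*]=\int_0^{x^*}\delta(u)P(\sigma\le u)\,du\le C\int_0^\infty\frac{d\delta}{\delta^{1/2}(1+\delta)^2}\le C.$$

Next, split $\{\sigma<u_1\}$ into the events $\{u_{j+1}\le\sigma<u_j\}$. If $u_j>0$ then $\delta(u_j)=2^j-1$. The Cauchy–Schwarz inequality, (12) and (14) give

$$(18)\qquad E|D(\sigma)|\le ED_1+C\sum_{j\ge1}2^{j/2}(2^j-1)^{-3/4}\le C.$$

*Step 3. Stopping late.* Put $m^*=m_1(x^*)$ and $b^*=2\sqrt{\log(e+m^*)}$. On $[x^*,\infty)$ the function $\rho(x)=x(1-m_2(x))$ increases continuously from 0 to $\infty$. By convexity, $\ell(x)-\ell^*\le\rho(x)\le x$ there.

Fix $z\ge1$, define $x>x^*$ by $\rho(x)=b^*+4z$, and put $B=b^*+3z$. By the inequalities of Chernoff and Markov, the conditions
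$$y(x)\ge x/2,\qquad h_1(x)\le z^2x(e+m^*)$$
both hold except with probability $e^{-z/2}+z^{-2}$. Suppose that they hold and that $\sigma>x$. Then $x\le2y<8r$, and the right side of (10) is at most
$$2\sqrt{\log(e+m^*)+\log(1+2z^2)}\le B .$$
Since (10) fails at time $x$,
$$2h_2>y(y-B)\ge x(x-B)+(2x-B)(y-x).$$
On the other hand, $2Eh_2=x(x-\rho(x))=x(x-B)-xz$. Hence
$$2(h_2-Eh_2)-(2x-B)(y-x)>xz .$$
The left side has mean zero. For $x<8r$ its variance is at most $4x^2+8x^3/r\le68x^2$. By Chebyshev's inequality we conclude that $P(\sigma>x)\le C/z^2$. Integration over $z$ gives

$$(19)\qquad E[\ell(\sigma)-\ell^*;\,\sigma\ge x^*]\le E[\rho(\sigma);\,\sigma\ge x^*]\le b^*+C.$$

Combining (11), (13) and (17)–(19), we obtain
$$EL_4(\tau_4)\le H+2r\sqrt{\log(e+m^*)}+Cr .$$
Since $m^*\le\ell^*\le H/r+C$, this proves (5). Since $m^*\le r$ and $(m^*)^2\le m_0(x^*)m_2(x^*)\le k$, it also proves (6). ∎

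## APPENDIX B

**Proof of Theorems 2 and 3.**

We may assume that $\kappa=\min(k,c)$ is large, since for bounded $\kappa$ Theorem 2 only asserts that regret is nonnegative. Put
$$\gamma=\kappa/4,\qquad p=\sqrt{\gamma/c}\le1/2,\qquad\theta^{(j)}=(1-p,\ p/j,\dots,p/j).$$
This landscape has one *large* minimum and $j$ *small* ones. Call a search small if it ends in a small minimum. Let $\nu$ be the number of small searches made by the rule $\tau$. Wald's identity gives $E\nu=pE\tau$.

Which searches are small, and the randomization of the rule, are independent of the sequence of small outcomes and have a law that does not depend on $j$. Given these, $\nu$ is a stopping rule for the small outcomes. Let $U_t$ be the number of different minima among the first $t$ small outcomes, and put $\Lambda(t)=t+\gamma(1-U_t/j)$. Then $EL_4(\tau)\ge E\Lambda(\nu)/p$.

Suppose that $j\ge\gamma/(1-\delta)$ with $0<\delta<1$. Then $\Lambda(\nu)\ge\gamma+\delta\nu$. Waiting for the large minimum shows that $V_4\le\gamma/p+2$. Hence

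$$(20)\qquad\text{regret at }\theta^{(j)}\ \ge\ \delta\,E\nu/p-2.$$

Suppose instead that $16/\eta\le j\le\gamma/(1+\eta)$ with $0<\eta\le1$, and put $t_1=\lfloor\eta j/4\rfloor$. An informed rule can follow $\tau$, then continue until $t_1$ small searches have been made, and then continue until the large minimum has been seen. Its expected loss is at most $E\Lambda(\max(\nu,t_1))/p+2$. For $t<t_1$, the conditional expected increment of $\Lambda$ is
$$1-\frac\gamma j\Big(1-\frac{U_t}j\Big)\le1-(1+\eta)(1-\eta/4)\le-\frac\eta2 .$$
Since $t_1-\eta j/8\ge\eta j/16$, it follows that

$$(21)\qquad\text{regret at }\theta^{(j)}\ \ge\ \frac{\eta^2j}{32p}\,P(\nu\le\eta j/8)-2 .$$

Below, $P_0$ and $P_1$ refer to $j=j_0$ and $j=j_1$. All landscapes used have at most $\kappa$ minima.

*Theorem 2.* Choose
$$\delta=\frac1{\log\gamma},\qquad\eta=\delta^2,\qquad j_0=\Big\lceil\frac\gamma{1-\delta}\Big\rceil,\qquad j_1=\Big\lfloor\frac\gamma{1+\eta}\Big\rfloor .$$
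Then $g=\log(j_0/j_1)=\delta(1+O(\delta))$. We may assume that the regret at $\theta^{(j_1)}$ is at most $\sqrt{2c\log\kappa}$. By (21),

$$(22)\qquad P_1(\nu\le\eta j_1/8)\le e^{-A},\qquad A=\tfrac12\log\gamma-5\log\log\gamma .$$

For $t\le\eta j_1/8$, let $Z_t=dP_0/dP_1$ be the likelihood ratio of the coincidence pattern of the first $t$ small outcomes. Put $q=U_t/j_1\le\eta/8$ and $d=q(1-e^{-g})\le qg$. The next small search multiplies $Z_t$ by $e^{-g}$ if it is a repetition, and by $1+d/(1-q)$ otherwise. A repetition has $P_0$-probability $qe^{-g}$. For $0<s\le1$, the $s$-th power of the factor therefore has conditional $P_0$-mean at most
$$\begin{aligned}&qe^{-g}\Big(1-sg+\frac{s^2g^2}2\Big)+(1-qe^{-g})\Big(1+\frac{sd}{1-q}\Big)\\&\qquad\le1+sq(1-e^{-g}-ge^{-g})+\frac{qs^2g^2}2+\frac{sd^2}{1-q}\ \le\ 1+s(1+s)(1+\eta)\frac{qg^2}2 .\end{aligned}$$
The last step uses $1-e^{-g}-ge^{-g}\le g^2/2$. Since $q\le t/j_1$, iteration gives
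$$E_0Z_t^s\le\exp\big(s(1+s)A\,t^2/t_0^2\big),\qquad t_0=\frac2g\sqrt{\frac{j_1A}{1+\eta}} .$$

For large $\gamma$ we have $t_0\le\eta j_1/8$. Let $0<z<1$, $t=\lfloor(1-z)t_0\rfloor$ and $s=z/2$. By Hölder's inequality and (22),
$$P_0(\nu\le t)\le(E_0Z_t^s)^{\frac1{1+s}}P_1(\nu\le t)^{\frac s{1+s}}\le\exp\Big(sA\Big[(1-z)^2-\frac1{1+s}\Big]\Big)\le e^{-Az^2/4}.$$
Integration over $z$ gives $E_0\nu\ge t_0(1-\sqrt{\pi/A})$. By (20), the regret at $\theta^{(j_0)}$ is at least
$$2\sqrt{cA}\,(1-C\delta)\big(1-\sqrt{\pi/A}\big)-2\ \ge\ \sqrt{2c\log\kappa}-C\sqrt c .\qquad∎$$

*Theorem 3.* Choose $j_0=\lceil2\gamma\rceil$, $j_1=\lfloor\gamma/2\rfloor$ and $n_0=\lfloor j_1^{2/3}/(4p)\rfloor$. Let $Q_i$ be $P_i$ conditioned on the first search ending in the large minimum, an event of probability at least $1/2$. Under $Q_i$, the sequence $W_n-1$ is a Markov chain that moves from $U$ to $U+1$ with probability $q_i=p(1-U/j_i)$.

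Under $Q_1$ we have $U\le j_0/4$, and $EU^2\le2(n_0p)^2$ up to time $n_0$. Each step contributes to the Kullback–Leibler divergence of $Q_1$ from $Q_0$ at most the mean of
$$\frac{(q_1-q_0)^2}{q_0(1-q_0)}\le\frac{3pU^2}{j_1^2}.$$
The divergence for $(W_1,\dots,W_{n_0})$ is thus at most $6(n_0p)^3/j_1^2\le1/8$. By Pinsker's inequality, $Q_0(\tau>n_0)\ge3/8$ or $Q_1(\tau\le n_0)\ge3/8$.

In the first case, (20) with $\delta=1/2$ gives regret at least $3n_0/32-2$. In the second case, Markov's inequality gives
$$P_1(\nu\le j_1/8)\ge\frac3{16}-\frac{8n_0p}{j_1}\ge\frac18 ,$$
and (21) with $\eta=1$ gives regret at least $j_1/(256p)-2$. Both bounds exceed $\varepsilon\gamma^{2/3}/p=\varepsilon\sqrt c\,\gamma^{1/6}$. ∎

## APPENDIX C

**Proof of Theorem 4.**

Now take $r=c$ and $B=K^{1/3}$. Let $M(x)$ be the number of unobserved minima. The loss is $c(y+M)$, and $\tau_2$ stops at the first time $\sigma$ with $y-h_1\ge B$. Put
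$$D=M-m_0,\qquad\ell(x)=x+m_0(x),\qquad\Delta=\ell-\ell^*,$$
where $\ell^*=\ell(x^*)$ is the minimum of $\ell$ on $[0,\infty)$. By (3), $\ell'=1-m_1$ and $\ell''\ge m_1^2/K$. Hence

$$(23)\qquad\ell''\ge1/(4K)\quad\text{wherever }\ell'\le1/2.$$

*Fluctuations.* By (23), $\Delta(x)\ge\min(d^2/(8K),\,d/4)$ with $d=|x-x^*|$. For $0<h\le2K$, the interval $[v,u]=\{\Delta\le h\}$ therefore has length at most $C\sqrt{Kh}$. As $\ell(v)\le\ell(u)$, we have $m_0(v)-m_0(u)\le u-v$. By Lemma 3,
$$S(h)=\sup_{\Delta(x)\le h}|D(x)-D(x^*)|\qquad\text{satisfies}\qquad ES(h)^2\le C\sqrt{Kh}.$$

Let $G=\sup_x(|D(x)-D(x^*)|-\Delta(x))$. Points with $\Delta(x)>K$ do not contribute, because $|D(x)-D(x^*)|\le K$. Splitting the others at the levels $\Delta=2^jB$ gives
$$EG\le ES(B)+\sum_{j\ge1:\ 2^jB\le2K}\frac{ES(2^jB)^2}{2^{j-1}B}\le C(KB)^{1/4}+C\sqrt{K/B}\le CB .$$
Since $ED(x^*)=0$, it follows that
$$V_2/c\ge\ell^*-CB,\qquad EL_2(\tau_2)/c\le\ell^*+2E\Delta(\sigma)+CB .$$
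It remains to show that $E\Delta(\sigma)\le CB$. Write $\delta=|\ell'|$.

*Stopping early.* Fix $u<x^*$ and put $\eta=\min(\delta(u),1)$. By Lemma 1, except with probability $e^{-\eta B/8}$ we have $y(x)\le(1+\eta/4)x+B/2$ for all $x$. Stopping at a time $x\le u$ in $[v,2v]$ then requires
$$h_1(x)/x\le1+\eta-\tfrac14(\eta+B/v).$$
Apply Lemma 2 with $\mu=1+\eta$ and $v=2^iB/\eta$, $i\in\mathbb Z$. If $\eta B\ge1$, we obtain
$$P(\sigma\le u)\le e^{-\eta B/8}+\sum_{i\in\mathbb Z}e^{-\eta B(2^i+2+2^{-i})/64}\le Ce^{-\eta B/32}.$$
The final bound is trivial if $\eta B<1$. Using (23) and $\int_0^{x^*}\delta\le K$, we get
$$E[\Delta(\sigma);\,\sigma<x^*]=\int_0^{x^*}\delta(u)P(\sigma\le u)\,du\le CK\int_0^1\delta e^{-\delta B/32}d\delta+CKe^{-B/32}\le CB .$$

*Stopping late.* Define $x_1>x^*$ by $x_1\delta(x_1)=2B$, so that $\Delta(x_1)\le2B$. For $x>x_1$, the event $\sigma>x$ implies $h_1-y>-B$, whereas $E(h_1-y)=-x\delta\le-2B$. Hence $h_1-Eh_1$ or $x-y$ exceeds $x\delta/4$. Bernstein's inequality gives $P(\sigma>x)\le2e^{-x\delta^2/35}$. Where $\delta\le1/2$ we use (23) and $x\delta\ge2B$. Thus
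$$E[\Delta(\sigma);\,\sigma\ge x^*]\le2B+8K\int_0^{1/2}\delta e^{-2B\delta/35}d\delta+2\int_0^\infty e^{-x/140}dx\le CB .$$
This proves the upper bound.

*Lower bound.* Now let $\delta=K^{-1/3}$, $j=K-1$ and $n_0=\lfloor c\delta j/64\rfloor$. Consider the landscapes $(1-p_\pm,\ p_\pm/j,\dots,p_\pm/j)$ with $p_\pm=(1\pm\delta)/c\le1/2$. Let $U_n$ be the number of different small minima seen in $n$ searches, and put $\Lambda(n)=n+c(j-U_n)\le L_2(n)$.

Under $p_-$ we have $cEU_\tau\le(1-\delta)E\tau$ and $V_2\le cj+2$. The regret is therefore at least $\delta n_0P_-(\tau>n_0)-2$.

Under $p_+$, the conditional expected increment of $\Lambda$ is at most $-\delta+2U_n/j$, and $EU_n\le2n/c$. Compare $\tau$ with the informed rule that prolongs it to $2n_0$ searches and then waits for the large minimum. The regret is at least
$$\delta n_0P_+(\tau\le n_0)-\frac{8n_0^2}{cj}-2\ \ge\ \delta n_0\Big(P_+(\tau\le n_0)-\frac18\Big)-2 .$$

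The divergence of $P_-$ from $P_+$ for $n_0$ searches is at most $8n_0\delta^2/c\le1/8$. By Pinsker's inequality, one of the two probabilities is at least $3/8$. One of the regrets is then at least $\delta n_0/4-2\ge\varepsilon cK^{1/3}$. ∎

## APPENDIX D

**Proof of Theorem 5.**

*Part (ii).* Put $p=8/c$ and $n_0=\lfloor c/32\rfloor$, so that $(1-p)^{n_0}\ge3/4$. Let $\alpha$ be the probability that the rule stops within $n_0$ searches when all outcomes coincide. If $\alpha<1/2$, its regret on the landscape with one minimum is at least $n_0/2-1$. If $\alpha\ge1/2$, its expected loss on $(1-p,p)$ is at least $3c/16$ under both $L_1$ and $L_3$. Waiting for both minima costs at most $c/8+2$.

*Part (i), sufficiency.* Here $\psi(t)=\varphi(t)/t$ extends to a positive continuous function on $[0,1]$. All $o(\cdot)$ terms in this part are uniform in $\theta$.

Perform $n_1=\lceil\sqrt c\rceil$ pilot searches, with relative frequencies $\hat\theta_i$. Put $\Phi=\sum\theta_i\psi(\theta_i)$ and $\hat\Phi=\sum\hat\theta_i\psi(\hat\theta_i)$. Both lie between $\min\psi$ and $\max\psi$. The sum $\sum\hat\theta_i\psi(\theta_i)$ is an average of $n_1$ bounded independent variables with mean $\Phi$. Also $E\max_i(\hat\theta_i-\theta_i)^2\le1/n_1$. By uniform continuity of $\psi$, $E|\hat\Phi-\Phi|=o(1)$. Thus $\tilde c=c\psi(0)/\Phi$ and $\hat c=c\psi(0)/\hat\Phi$ are of order $c$, and $E|\hat c-\tilde c|=o(c)$.

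Let $\tilde L$ and $\tilde V$ denote $L_4$ and $V_4$ with constant $\tilde c$. For all $n\ge n_1$,
$$|L_\varphi(n)-\tilde L(n)|\le\frac c\Phi\sum_{i\text{ not seen in the pilot}}\theta_i|\psi(\theta_i)-\psi(0)| .$$
The mean of the right side is at most $(c/\Phi)\sup_t|\psi(t)-\psi(0)|e^{-n_1t}=o(c)$. Prolonging any informed rule to $n_1$ searches therefore shows that $\tilde V\le V_\varphi+o(c)$.

After the pilot, apply (1) with constant $\hat c$ to the subsequent searches only. Both $L_4$ and $V_4$ are 1-Lipschitz in their constant. By Theorem 1, the resulting rule has expected loss at most $\tilde V+o(c)\le V_\varphi+o(c)$.

*Part (i), necessity.* Let $a_1\le a_2$ be the lower and upper limits of $\psi$ at 0. By *dust* of volume $d$ we mean $j\ge c^3$ minima of volume $d/j$ each. With probability $1-o(1)$, none of them is found twice in $2c$ searches. Their total $\varphi$-weight is $d\psi(d/j)$. As $\varphi$ is monotone, the lower and upper limits of this weight as $j\to\infty$ are $da_1$ and $da_2$.

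Suppose first that $a_1=0$. Take $p$ and $n_0$ as in part (ii), and let $\alpha$ be the probability of stopping within $n_0$ searches when all outcomes differ. On dust of volume 1 we have $L_\varphi(n)\ge c+n/2$ and $V_\varphi\le c$. If $\alpha<1/2$, the regret there is at least $(1-o(1))n_0/4$. If $\alpha\ge1/2$, take one minimum of volume $p$ together with dust whose weight is negligible compared with $\varphi(p)$. The expected loss is then at least $(3/8-o(1))c$, while $V_\varphi\le(1/8+o(1))c$.

In the remaining cases we construct two landscapes. Each contains a group of equal minima of volume $(4+o(1))/c$, and otherwise only dust. In landscape $i$ the group carries a fraction $q_i+o(1)$ of the total weight.

- If $a_2=\infty$, the first landscape consists of $\lceil c/4\rceil$ equal minima. In the second, a volume $c^{-2}$ is taken evenly from them and given to dust of overwhelming weight. Then $q_1=1$ and $q_2=0$.
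- If $0<a_1<a_2<\infty$, the group consists of $\lceil c/8\rceil$ minima of total volume $1/2$, and the dust has weight $a_i/2+o(1)$. Any sequence $c\to\infty$ has a subsequence along which $\psi$, at the volume of a group member, tends to some $a\in[a_1,a_2]$. Along it, $q_i=a/(a+a_i)$.

In both cases $q_1>q_2$ and $q_1\ge1/2$. The two laws of the coincidence pattern of the first $2c$ searches differ by $o(1)$ in total variation.

By Chebyshev's inequality and monotonicity, the unobserved fraction of the group is $e^{-4n/c}+o(1)$, uniformly in $n\le2c$, in mean. In the same sense,
$$L_\varphi(n)/c=f_i(n/c)+o(1),\qquad f_i(x)=x+1-q_i+q_ie^{-4x}.$$
Let $e_i=\min(f_i-\min_{x\ge0}f_i,\ 1)$, which equals 1 for $x\ge2$. The regret on landscape $i$ is at least $c\,Ee_i(\tau/c)-o(c)$. The unique minimizers of $f_1$ and $f_2$ on $[0,\infty)$ differ, so that $\inf(e_1+e_2)>0$. The sum of the two regrets is at least $c\inf(e_1+e_2)-o(c)$, which completes the proof. ∎
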